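\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\title{\Large\bfseries Parameter Estimation of Gaussian Random Fields by\\ Sparse Precision Matrix Selection: A Short Proof of the Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Precision matrix Selection (SPS) estimates the covariance parameters of a Gaussian random field by penalized likelihood followed by least squares. The main theorem of Davanloo Tajbakhsh, Aybat and Del Castillo states that $\mathcal O(\epsilon^{-2})$ realizations give accuracy $\epsilon$ with high probability, and that the least-squares objective is strongly convex near the estimator. We give a short, self-contained proof with a smaller constant. The first stage is handled by one feasible direction, and the second by the triangle inequality. As printed, the theorem lacks an identifiability condition and is false without one. We supply the condition and show that it follows from the original hypotheses in the local form of the theorem, and also in the global form for every correlation family that those authors specify explicitly.
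\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Gaussian Random Fields, Covariance Selection, Minimum Distance Estimation, Identifiability.}

\section{Introduction}

Fitting a Gaussian Random Field (GRF) by maximum likelihood is in general a nonconvex problem. The SPS method of Davanloo Tajbakhsh, Aybat and Del Castillo~\cite{SPS} splits the task in two. Its \emph{first stage} is a convex program that returns a precision matrix $\hat P$. Its \emph{second stage} finds the parametric covariance matrix nearest to $\hat C=\hat P^{-1}$. The main result of~\cite{SPS}, Theorem~4.2 in the arXiv numbering, bounds the error of the resulting parameters and asserts local strong convexity of the second-stage objective.

In this paper we derive both conclusions from three short lemmas, using no result of~\cite{SPS}. The tuning parameter, confidence level and rate are unchanged, and the leading constant no longer involves a condition number. One point of the statement has to be corrected. The argument in~\cite{SPS} establishes the theorem for the minimizer over a small ball around the true parameter, whereas the statement concerns the global minimizer, for which it can fail. Theorem~\ref{thm:main} proves the local version under the original hypotheses and the global version under an identifiability condition. Corollary~\ref{cor:families} removes that condition for the families used in~\cite{SPS}.

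\subsection*{Preliminaries}

Vectors carry the Euclidean norm, and matrices carry the Frobenius norm $\norm{\cdot}$ and its inner product. Fix distinct locations $x_1,\dots,x_n\in\reals^d$ and a correlation function $r(x,x',\rho)$ with parameter $\rho\in\Theta\subseteq\reals^q$. The matrix $R(\rho)=[r(x_i,x_j,\rho)]$ has unit diagonal. As in \cite[Theorem~4.2]{SPS}, there is no nugget, so the covariance model is
\[
C(\theta)\triangleq vR(\rho),\qquad \theta=(\rho,v)\in\Theta\times\reals_+ .
\]
(In~\cite{SPS}, $\rho$ and $v$ are written $\boldsymbol\theta_\rho$ and $\theta_v$.) The data $y^{(1)},\dots,y^{(N)}$ are independent copies of $y\sim\mathcal N(0,C^*)$, where $C^*=C(\theta^*)\succ0$. Put $P^*\triangleq(C^*)^{-1}$ and $S\triangleq\frac1N\sum_{k}y^{(k)}{y^{(k)}}^\top$. The hypotheses of the original theorem are the following, and we assume them throughout.
\begin{itemize}
\item[\textbf{(A)}] $\rho^*\in\operatorname{int}\Theta$, $v^*>0$, the map $R$ is twice continuously differentiable, and the matrices $R(\rho^*),\partial_1R(\rho^*),\dots,\partial_qR(\rho^*)$ are linearly independent.
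\end{itemize}

The earlier work on which we draw falls into four classes. \textbf{1)} \emph{Analyses of SPS.} The proof in~\cite{SPS} bounds $\hat P-P^*$ in the manner of~\cite{Rothman} and transfers the bound through matrix inversion. It then computes the second-stage gradient and Hessian, invokes Berge's maximum theorem, and shows that the minimizer is a Lipschitz function of $\hat C$. The multivariate extension~\cite{GSPS} also passes through the precision error and an explicit Hessian. We need none of these steps. \textbf{2)} \emph{Regularized likelihood.} Without eigenvalue constraints, duality bounds $\hat C-S$ entrywise; see~\cite{Banerjee} and the supplement of~\cite{SPS}. Without the penalty, eigenvalue constraints truncate the spectrum of $S$; see~\cite{Won}. These facts yield two special cases of Lemma~\ref{lem:one}. We know of no earlier source for the feasible direction that treats penalty and constraints together. \textbf{3)} \emph{Minimum distance estimation.} Our use of the triangle inequality is the classical consistency argument for such estimators~\cite{Wolfowitz}; see~\cite{Shapiro} for covariance structures. Pairing a full-rank derivative with strong identifiability follows Birch~\cite{Birch}. \textbf{4)} \emph{Concentration.} Lemma~\ref{lem:sample} is the standard polarization argument, as in~\cite{Ravikumar}.

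Section~\ref{sec:motivation} explains the ideas, Section~\ref{sec:sps} recalls the estimator, and Section~\ref{sec:analysis} contains the proof. Section~\ref{sec:conclusions} concludes. The appendix, which the proof does not use, gives a counterexample and compares constants.

\section{Motivation for the proposed proof}\label{sec:motivation}

The proof is guided by three observations.

\medskip\noindent\textbf{a) Only the covariance error matters.} The second stage sees $\hat P$ only through $\hat C$, so there is no need to estimate $\hat P-P^*$. The usual analysis tests the optimality of $\hat P$ in the direction $P^*-\hat P$. We test it in the direction $\hat C-C^*$, which produces $\norm{\hat C-C^*}^2$ directly.

\medskip\noindent\textbf{b) One inequality gives both accuracy and curvature.} The derivative of $C$ at $\theta^*$ has columns $v^*\partial_1R(\rho^*),\dots,v^*\partial_qR(\rho^*),R(\rho^*)$. By (A), its smallest singular value $\sigma$ is positive. The definition of the derivative then gives
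\begin{equation}\label{eq:lower}
\norm{C(\theta)-C^*}\ \ge\ \tfrac{\sigma}{2}\norm{\theta-\theta^*}\qquad\text{for all $\theta$ near $\theta^*$.}
\end{equation}
This converts covariance error into parameter error. Its square is a quadratic lower bound on the least-squares objective, which bounds the Hessian without our computing it.

\medskip\noindent\textbf{c) A global minimizer needs a global hypothesis.} The proof in~\cite{SPS} shows that the minimizer over a small ball is an interior point, and infers that it minimizes over all of $\Theta$. This does not follow from (A). Take $r=\exp(-(1+\rho^2)\norm{x-x'}^2)$ on $\Theta=\reals$. Then (A) holds at $\rho^*=1$ and at $\rho^*=-1$, and the data have the same law in both cases. No estimator can be within $\epsilon<1$ of each with probability above $1/2$. Section~\ref{app:example} shows that the global statement can fail even when $\theta^*$ is the only parameter with covariance $C^*$. The missing condition is strong identifiability.

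\begin{definition}
A neighborhood $T\subseteq\Theta$ of $\rho^*$ is \emph{identifying} if every sequence $\rho_k\in T$ with $R(\rho_k)\to R(\rho^*)$ satisfies $\rho_k\to\rho^*$.
\end{definition}

By \eqref{eq:lower} with $v=v^*$, every sufficiently small ball around $\rho^*$ is identifying. Working with a general $T$ therefore covers the local and global statements at once.

\section{The SPS algorithm}\label{sec:sps}

\subsection{STAGE-I: The penalized likelihood problem}

As in \cite[Section~4]{SPS}, constants $0<a\le b<\infty$ with $aI\preceq P^*\preceq bI$ are given. Let $G$ be a symmetric matrix of nonnegative weights; in~\cite{SPS} these are normalized distances between locations. For $\alpha>0$, and with $|P|$ taken entrywise, define
\begin{equation}\label{eq:stage1}
\hat P\triangleq\argmin\big\{\ip{S,P}-\log\det P+\alpha\ip{G,|P|}:\ aI\preceq P\preceq bI\big\},\qquad \hat C\triangleq\hat P^{-1}.
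\end{equation}

\subsection{STAGE-II: The least-squares problem}

For a symmetric matrix $X$, the nonnegative multiple of $R(\rho)$ nearest to $X$ has coefficient $v(\rho;X)\triangleq\max\{0,\ip{R(\rho),X}\}/\norm{R(\rho)}^2$. The second-stage objective is
\begin{equation}\label{eq:stage2}
f(\rho;X)\triangleq\min_{v\ge0}\tfrac12\norm{vR(\rho)-X}^2=\tfrac12\norm{v(\rho;X)R(\rho)-X}^2 .
\end{equation}
The \emph{SPS estimator over $T$} is $\hat\theta=(\hat\rho,v(\hat\rho;\hat C))$, where $\hat\rho$ minimizes $f(\cdot\,;\hat C)$ over $T$. The global estimator of~\cite{SPS} is the case $T=\Theta$.

\section{Statistical analysis}\label{sec:analysis}

Fix $M>0$ and put $N_0\triangleq\lceil2(M+2)\log n+\log16\rceil$. For $N\ge N_0$, write $\tau\triangleq\sqrt{N_0/N}\le1$.

\subsection{Learning the covariance matrix}

\begin{lemma}\label{lem:sample}
For $N\ge N_0$, we have $\norm{S-C^*}\le3nv^*\tau$ with probability at least $1-n^{-M}$.
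\end{lemma}
\begin{proof}
For a standard normal $Z$ and $|s|\le\frac14$, we have $\mathbb Ee^{s(Z^2-1)}=e^{-s}(1-2s)^{-1/2}\le e^{2s^2}$. For independent copies $Z_k$, Markov's inequality with $s=\pm\tau/4$ gives
\[
\Pr\Big(\Big|\frac1N\sum_{k=1}^NZ_k^2-1\Big|>3\tau\Big)\le2e^{N\tau^2(1/8-3/4)}\le2e^{-N_0/2}.
\]
Apply this, after scaling, to the $2n^2$ centered Gaussian variables $u_{ij}^\pm=(y_i\pm y_j)/2$. Outside an event of probability at most $4n^2e^{-N_0/2}\le n^{-M}$, the sample mean of each $(u_{ij}^\pm)^2$ is within $3\tau\Var u_{ij}^\pm$ of its expectation. Since $y_iy_j=(u_{ij}^+)^2-(u_{ij}^-)^2$ and $\Var u_{ij}^++\Var u_{ij}^-=v^*$, we get $|S_{ij}-C^*_{ij}|\le3v^*\tau$ for all $i,j$.
\end{proof}

\begin{lemma}\label{lem:one}
For every $S$, the solution of \eqref{eq:stage1} satisfies $\norm{\hat C-C^*}\le\norm{S-C^*}+\alpha\norm G$.
\end{lemma}
\begin{proof}
Let $D\triangleq\hat C-C^*$ and $0<t\le a^2$. The function $\lambda\mapsto\lambda+t/\lambda$ is increasing on $[a,b]$, and this interval contains the spectra of $\hat P$ and $P^*$. Hence
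\[
\big(a+\tfrac ta\big)I\preceq\hat P+t\hat C\preceq\big(b+\tfrac tb\big)I
\qquad\text{and}\qquad
-\tfrac taI\preceq-tC^*\preceq-\tfrac tbI .
\]
Adding these shows that $\hat P+tD$ is feasible for \eqref{eq:stage1}. Its penalty exceeds that of $\hat P$ by at most $t\alpha\ip{G,|D|}$. The smooth part of the objective has gradient $S-\hat C=(S-C^*)-D$ at $\hat P$. Letting $t\downarrow0$, optimality of $\hat P$ and the Cauchy--Schwarz inequality give
\[
0\le\ip{S-\hat C,D}+\alpha\ip{G,|D|}\le\big(\norm{S-C^*}+\alpha\norm G\big)\norm D-\norm D^2.\qedhere
\]
\end{proof}

\subsection{Learning the parameters}

\begin{lemma}\label{lem:two}
Let $T$ be identifying. There are $\eta>0$ and a closed ball $B\subseteq T$ centered at $\rho^*$ such that, whenever $\norm{X-C^*}\le\eta$:
\begin{itemize}
\item[(i)] $\nabla_\rho^2f(\rho;X)\succeq\frac{\sigma^2}8I$ for all $\rho\in B$;
\item[(ii)] $f(\cdot\,;X)$ has a unique minimizer $\hat\rho$ over $T$, this point lies in $\operatorname{int}B$, and $\hat\theta=(\hat\rho,v(\hat\rho;X))$ satisfies $\norm{\hat\theta-\theta^*}\le\frac4\sigma\norm{X-C^*}$.
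\end{itemize}
\end{lemma}
\begin{proof}
Since $v(\rho^*;C^*)=v^*>0$, both $v(\rho;X)$ and $f(\rho;X)$ are twice continuously differentiable near $(\rho^*,C^*)$. Applying \eqref{eq:lower} at $\theta=(\rho,v(\rho;C^*))$ gives
\[
f(\rho;C^*)\ge\tfrac{\sigma^2}8\norm{\rho-\rho^*}^2\quad\text{for $\rho$ near $\rho^*$, with equality at $\rho^*$.}
\]
Thus $\nabla_\rho^2f(\rho^*;C^*)\succeq\frac{\sigma^2}4I$. By continuity, there is $\delta>0$ such that (i) holds on the ball $B$ of radius $\delta$ whenever $\norm{X-C^*}\le\delta$. Decrease $\delta$ so that $B\subseteq T$ and \eqref{eq:lower} holds for $\norm{\theta-\theta^*}\le\delta$.

Suppose $\theta_k\in T\times\reals_+$ and $C(\theta_k)\to C^*$. The diagonal gives $v_k\to v^*$, so $R(\rho_k)\to R(\rho^*)$, and therefore $\theta_k\to\theta^*$. Hence there is $\eta\in(0,\delta]$ such that, for $\theta\in T\times\reals_+$,
\begin{equation}\label{eq:localize}
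\norm{C(\theta)-C^*}\le2\eta\quad\Longrightarrow\quad\norm{\theta-\theta^*}<\delta .
\end{equation}

Let $\norm{X-C^*}\le\eta$. Take any $\rho\in T$ with $f(\rho;X)\le f(\rho^*;X)$, and put $\theta=(\rho,v(\rho;X))$. By \eqref{eq:stage2}, $\norm{C(\theta)-X}\le\norm{C^*-X}$, so the triangle inequality gives
\[
\norm{C(\theta)-C^*}\le2\norm{X-C^*}.
\]
Now \eqref{eq:localize} gives $\norm{\theta-\theta^*}<\delta$, so $\rho\in\operatorname{int}B$, and \eqref{eq:lower} gives $\norm{\theta-\theta^*}\le\frac4\sigma\norm{X-C^*}$. Minimizing over $T$ is thus the same as minimizing over the compact ball $B$, where by (i) there is exactly one minimizer. This proves (ii).
\end{proof}

\begin{remark}
The hypothesis on $T$ is also necessary for Lemma~\ref{lem:two}. Indeed, $\rho_k$ minimizes $f(\cdot\,;X)$ for $X=v^*R(\rho_k)$, so (ii) forces $\rho_k\to\rho^*$ whenever $R(\rho_k)\to R(\rho^*)$.
\end{remark}

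The main theorem follows by chaining the three lemmas.

\begin{theorem}\label{thm:main}
Assume \textup{(A)}. Let $T$ be a sufficiently small ball around $\rho^*$, or any other identifying neighborhood, and put $K\triangleq4v^*(3n+40\norm G)/\sigma$. There is $\epsilon_0>0$, depending only on $R$, $\theta^*$ and $T$, with the following property. Let $M>0$, $\epsilon>0$ and
\[
N\ \ge\ N_0\max\Big\{1,\ \frac{K^2}{\min\{\epsilon,\epsilon_0\}^2}\Big\},
\]
and set $\alpha=40v^*\sqrt{N_0/N}$ in \eqref{eq:stage1}. Then, with probability at least $1-n^{-M}$, the SPS estimator over $T$ exists, is unique and satisfies
\[
\norm{\hat\theta-\theta^*}\le K\sqrt{N_0/N}\le\epsilon,
\]
and $f(\cdot\,;\hat C)$ is strongly convex with modulus $\sigma^2/8$ on a neighborhood of $\hat\rho$. In particular, $N=\mathcal O(N_0/\epsilon^2)$ realizations suffice as $\epsilon\to0$.
\end{theorem}
\begin{proof}
Take $\eta$ from Lemma~\ref{lem:two} and put $\epsilon_0\triangleq4\eta/\sigma$. The choice of $N$ gives $K\tau\le\min\{\epsilon,\epsilon_0\}$. By Lemmas~\ref{lem:sample} and~\ref{lem:one}, with probability at least $1-n^{-M}$,
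\[
\norm{\hat C-C^*}\le v^*(3n+40\norm G)\tau=\tfrac\sigma4K\tau\le\eta .
\]
Apply Lemma~\ref{lem:two} with $X=\hat C$.
\end{proof}

\subsubsection{The standard correlation families}

The families specified in~\cite{SPS} have the form $r(x,x',\rho)=\varphi(h^\top Q(\rho)h)$ with $h=x-x'$. Here $\varphi(s)$ is $e^{-s}$ (squared exponential), $e^{-\sqrt s}$ (exponential), or $(1+\sqrt{3s})e^{-\sqrt{3s}}$ (Mat\'ern-$\frac32$). The matrix $Q(\rho)$ is $\rho^{-2}I$ or $\diag(\rho^{-2})$ with positive ranges, or $\diag(\rho)$ with $\rho\ge0$.

\begin{corollary}\label{cor:families}
For these families, \textup{(A)} implies that $\Theta$ is identifying. Hence Theorem~\ref{thm:main} holds for the global SPS estimator under \textup{(A)} alone.
\end{corollary}
\begin{proof}
In the coordinates $w=\rho^{-2}$ (entrywise) or $w=\rho$, we have $R_{ij}=\varphi((Lw)_{ij})$ for a linear map $L$. The change of coordinates is a diffeomorphism near $\rho^*$. A nonzero vector in $\ker L$ would therefore give a vanishing directional derivative of $R$ at $\rho^*$, contrary to (A). So $L$ is injective. Since $\varphi$ is continuous and strictly decreasing, $R(\rho_k)\to R(\rho^*)$ implies $Lw_k\to Lw^*$. Hence $w_k\to w^*$ and $\rho_k\to\rho^*$.
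\end{proof}

\section{Conclusions and further research}\label{sec:conclusions}

The SPS guarantee rests on two deterministic facts. The first stage adds at most $\alpha\norm G$ to the error of the sample covariance, and the second stage at most doubles the result. Inequality \eqref{eq:lower} turns this into a parameter bound and also supplies the curvature.

Two matters are not addressed here. \textbf{a)} As in the original theorem, the constants depend on the locations, and the radius of strong convexity comes from a continuity argument. Explicit values for particular designs would be useful. \textbf{b)} We make no use of decay in the entries of $P^*$, which \cite[Corollary~4.1]{SPS} exploits for the precision error. It would be interesting to know whether such decay can sharpen Lemma~\ref{lem:one}.

\section{Appendix}

\subsection{Uniqueness of the true parameter is not enough}\label{app:example}

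Take the locations $x_1=(0,0)$, $x_2=(1,0)$, $x_3=(\frac12,\frac{\sqrt3}2)$. The weight matrix of~\cite{SPS} is then the all-ones matrix $E$. On $\Theta=[-\frac12,2)$, let $r=2^{-m_1(\rho)h_1^2-m_2(\rho)h_2^2}$, where $m_1,m_2$ are smooth positive functions with
\[
(m_1,m_2)=(1,1+\rho)\ \text{ on }[-\tfrac12,\tfrac12],\qquad m_1=m_2=3-\rho\ \text{ on }[\tfrac32,2),\qquad m_2>1\ \text{ on }(0,2).
\]
Let $\theta^*=(0,1)$, $a=\frac14$ and $b=4$. Then (A) holds, $C^*=\frac12(I+E)$ and $P^*=2I-\frac12E$. Since $R$ determines $(m_1,m_2)$, no other parameter has covariance $C^*$.

Set $\alpha=40\tau$, let $N$ be large, and work on the event of Lemma~\ref{lem:sample}. By Lemma~\ref{lem:one}, $\hat P$ is close to $P^*$. So the constraints in \eqref{eq:stage1} are inactive and $\hat P$ has sign pattern $2I-E$. Stationarity gives $\hat C=S+\alpha(2I-E)$. Thus $Y\triangleq C^*+\alpha(2I-E)$ satisfies $\norm{\hat C-Y}\le9\tau<\alpha/4$.

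The matrix $Y$ has diagonal entries $1+\alpha$ and off-diagonal entries $\frac12-\alpha$, so it equals $C(\theta)$ for some $\theta$ with $\rho\in[\frac32,2)$. If instead $|\rho|\le\frac12$, then $C_{11}(\theta)-2C_{12}(\theta)=0$, while $Y_{11}-2Y_{12}=3\alpha$. Hence $\norm{C(\theta)-Y}\ge\alpha$ and $\norm{C(\theta)-\hat C}>3\alpha/4$. Therefore, for all large $N$, with probability at least $1-3^{-M}$, \emph{no} global minimizer lies within $\frac12$ of $\rho^*$.

\subsection{Comparison of constants}

Let $J$ be the derivative of $R$ at $\rho^*$ and $\norm J_2$ its operator norm. For small $\epsilon$, the proof in~\cite{SPS} requires $\sqrt{N/N_0}\ge K'/\epsilon$, where
\[
K'=160v^*(n+\norm G)\Big(\frac ba\Big)^2\frac{\kappa\norm J_2}{\gamma^*}.
\]
The constants there satisfy $\kappa\ge v^*+\gamma^*/(\sqrt2\norm J_2)$ and $\norm{v^*\Pi Ju}\ge\sqrt{\gamma^*}\norm u$ for all $u$, where $\Pi$ is the orthogonal projection onto $R(\rho^*)^\perp$. In particular, $\sqrt{\gamma^*}\le v^*\norm J_2$.

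Let $Z=v^*Ju+sR(\rho^*)$. Projecting by $\Pi$ gives $\norm Z\ge\sqrt{\gamma^*}\norm u$, and the diagonal gives $\norm Z\ge\sqrt n\,|s|$. Since (A) forces $n\ge2$,
\[
\frac1\sigma\le\frac1{\sqrt{\gamma^*}}+\frac1{\sqrt n}\le\frac{v^*\norm J_2}{\gamma^*}+\frac1{\sqrt2}\le\frac{\kappa\norm J_2}{\gamma^*}.
\]
Consequently the constant of Theorem~\ref{thm:main} satisfies $K\le(a/b)^2K'$.

\end{document}
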